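# A self-adaptive method for split feasibility and fixed point problems with ergodically sampled data in $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pakalertpichian, Phitngam and Chanthabut proved strong convergence of a self-adaptive Halpern-type method for one split feasibility problem and one left Bregman strongly nonexpansive mapping. We run the same method, in a smooth $p$-uniformly convex space, on a consistent measurable family of such problems. Each step uses one member of the family, supplied by a stationary ergodic sequence. For uncountable families the spaces are assumed separable. Under the original parameter conditions, the iterates converge in $p$-th mean to the Bregman projection of the anchor onto the solution set. No error bound and no moment condition on the operator norms is needed. We then characterize the weights $\alpha_n$ for which convergence is almost sure on all such problems, both for ergodic and for independent sampling. For nonincreasing weights the two conditions are $\sup_n n\alpha_n<\infty$ and $\alpha_n\log n\to0$, respectively.

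**Keywords:** split feasibility problem; self-adaptive method; Bregman strongly nonexpansive mapping; ergodic sampling; almost sure strong convergence; Banach space.

**AMS Subject Classification:** 47J25, 47H09, 37A30, 65K10.

## 1 Introduction

Consider real Banach spaces $E_1,E_2$, nonempty closed convex sets $C\subset E_1$ and $Q\subset E_2$, and a bounded linear operator $A:E_1\to E_2$. The *split feasibility problem* (SFP) of Censor and Elfving [9] asks for a point of
$$\Omega=\{x\in C:Ax\in Q\}.$$

Byrne [6] solved it in Euclidean spaces by the CQ algorithm
$$x_{n+1}=P_C\big(x_n-t_nA^*(Ax_n-P_QAx_n)\big),$$
whose step-sizes depend on $\|A\|$. López et al. [14] removed this dependence by a self-adaptive rule. Schöpfer et al. [19] carried the CQ algorithm over to Banach spaces. Shehu et al. [20] added a left Bregman strongly nonexpansive mapping $T$ and obtained strong convergence through Halpern's iteration [12].

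Pakalertpichian, Phitngam and Chanthabut [18] combined these ideas. With $f(x)=\frac1p\|Ax-P_QAx\|^p$ and the notation of Section 2, their method is
$$
\begin{aligned}
x_n&=\Pi_CJ^*\Big[Ju_n-\rho_n\frac{f^{p-1}(u_n)}{\|\nabla f(u_n)\|^p}\nabla f(u_n)\Big],\\
u_{n+1}&=\Pi_CJ^*\big(\alpha_nJu+(1-\alpha_n)JTx_n\big).
\end{aligned}\tag{1.1}
$$
They assume that both spaces are $p$-uniformly convex and uniformly smooth, that $F(T)=\widehat F(T)$, and that $F(T)\cap\Omega\ne\emptyset$. Their Theorem 3.1.1 gives $u_n\to\Pi_{F(T)\cap\Omega}u$ whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0$.

Every step of (1.1) needs all the data. In tomography, however, there is a constraint for each angle, and the angles arrive one at a time in an order that is usually not independent. Finite families treated in periodic order have been studied often; see Bauschke [2] and, for split problems, Dey et al. [11]. Families indexed by a probability space were considered by Butnariu and Flåm [5].

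Several methods sample the constraints at random. Nedić [17] and Zhang et al. [24] use Polyak-type steps in finite dimensions, the former under an error bound and the latter for finitely many sets. In Hilbert spaces, Iiduka [13] studied stochastic Halpern-type methods for nonexpansive mappings, and Combettes and Madariaga [10] obtained almost sure weak convergence for arbitrary families sampled independently. The closest result known to us is Madariaga's stochastic Haugazeau method [15], which converges strongly in Hilbert spaces.

In this paper we let the data of (1.1) run through a stationary ergodic sequence. For a consistent family satisfying Definition 2.2 we prove the following.

1. The parameter conditions of [18] always give norm convergence in $p$-th mean.
2. Convergence is almost sure for all problems and all ergodic samplings if and only if $\{\alpha_n\}$ satisfies a maximal inequality (E) on the integers.
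3. Convergence is almost sure for all problems and all independent samplings if and only if $\{\alpha_n\}$ passes a series test (I). This test also suffices for stationary uniformly ergodic Markov chains.

The theorem of [18] is the case of a family with one member. To our knowledge, strong convergence under merely ergodic sampling and both characterizations are new even in Hilbert spaces. As an application, we treat closed unbounded operators $A$ when $Q$ is bounded and the spaces are separable.

## 2 Preliminaries and lemmas

### 2.1 Preliminaries

Throughout, $2\le p<\infty$ and $\frac1p+\frac1q=1$. The space $E_1$ is smooth and $p$-uniformly convex, and $C\subset E_1$ is nonempty, closed and convex. As in [22], $E_2$ is only assumed reflexive, strictly convex and smooth.

The duality mapping $J_E^p$ is the derivative of $\frac1p\|\cdot\|^p$. We write $J=J^p_{E_1}$ and $J^*=J^{-1}=J^q_{E_1^*}$. The Bregman distance is
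$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
There are constants $\tau,C_q>0$ such that, for $x,y\in E_1$ and $\xi,\zeta\in E_1^*$ (see [19, 23]),
$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle,\tag{2.1}$$
$$\|\xi-\zeta\|^q\le\|\xi\|^q-q\langle\zeta,J^*\xi\rangle+C_q\|\zeta\|^q.\tag{2.2}$$

The Bregman projection $\Pi_Cx$ minimizes $\Delta_p(x,\cdot)$ over $C$. For $w\in C$,
$$\langle Jx-J\Pi_Cx,w-\Pi_Cx\rangle\le0,\qquad \Delta_p(\Pi_Cx,w)\le\Delta_p(x,w)-\Delta_p(x,\Pi_Cx).\tag{2.3}$$
The metric projection onto a nonempty closed convex set $Q\subset E_2$ satisfies
$$\langle J^p_{E_2}(y-P_Qy),w-P_Qy\rangle\le0\qquad(w\in Q).\tag{2.4}$$

The function $\xi\mapsto\Delta_p(J^*\xi,w)$ is convex with derivative $J^*\xi-w$. Hence, for $\alpha\in[0,1]$ and $z=J^*(\alpha Ju+(1-\alpha)Jy)$,
$$\Delta_p(z,w)\le(1-\alpha)\Delta_p(y,w)+\alpha\Delta_p(u,w),\tag{2.5}$$
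$$\Delta_p(z,w)\le(1-\alpha)\Delta_p(y,w)+\alpha\langle Ju-Jw,z-w\rangle.\tag{2.6}$$

For $T:C\to C$, let $F(T)$ be the fixed point set. Let $\widehat F(T)$ be the set of weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$.

**Definition 2.1.** The mapping $T$ is *left Bregman strongly nonexpansive* (L-BSNE) if $\widehat F(T)\neq\emptyset$ and, for every $w\in\widehat F(T)$:

- $\Delta_p(Tx,w)\le\Delta_p(x,w)$ for all $x\in C$;
- $\Delta_p(x_n,Tx_n)\to0$ whenever $\{x_n\}\subset C$ is bounded and $\Delta_p(x_n,w)-\Delta_p(Tx_n,w)\to0$.

In this case $F(T)$ is closed and convex. Indeed, let $x$ lie in its closed convex hull. The continuous affine function $w\mapsto\Delta_p(Tx,w)-\Delta_p(x,w)$ is nonpositive on $F(T)$, hence at $x$, and so $Tx=x$.

**Definition 2.2.** Let $(\Theta,\mathcal F,\mu)$ be a probability space. An *admissible family* assigns to each $\theta\in\Theta$ a bounded linear operator $A_\theta:E_1\to E_2$, a nonempty closed convex set $Q_\theta\subset E_2$, and an L-BSNE mapping $T_\theta:C\to C$ with $F(T_\theta)=\widehat F(T_\theta)$. We require one of the following:

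(a) $\Theta$ is countable and all its subsets are measurable;

(b) $E_1,E_2$ are separable, and $A_\theta x$, $P_{Q_\theta}y$, $T_\theta x$ are jointly measurable in their two arguments.

We put
$$\Gamma_\theta=\{x\in F(T_\theta):A_\theta x\in Q_\theta\},\qquad \Gamma=\{x:x\in\Gamma_\theta\text{ for }\mu\text{-almost all }\theta\}.$$
These sets are closed and convex. The family is *consistent* if $\Gamma\ne\emptyset$.

In case (b) we use the measurable projection theorem [8, Theorem III.23]. It shows that the infimum over $x\in E_1$ of a jointly measurable function of $(\theta,x)$ is measurable for the completion of $\mu$. A set obtained in this way is always replaced by a subset in $\mathcal F$ of the same measure.

A *sampling* is a stationary ergodic sequence $\{\theta_n\}_{n\ge1}$ in $\Theta$ with marginal law $\mu$. It is *exponentially $\varphi$-mixing* if there are $a_0,a_1>0$ such that
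$$|\mathbb P(B\mid\theta_1,\dots,\theta_k)-\mathbb P(B)|\le a_0e^{-a_1g}\quad\text{a.s.}\tag{2.7}$$
for all $k,g\ge1$ and $B\in\sigma(\theta_n:n\ge k+g)$. Independent samplings and stationary uniformly ergodic Markov chains have this property.

The weights always satisfy
$$\alpha_n\in[0,1),\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty.\tag{2.8}$$
For a sequence $b=\{b_k\}_{k\ge1}$ of zeros and ones, put
$$M_n(b)=\sum_{k=1}^n\alpha_kb_k\prod_{i=k+1}^n(1-\alpha_i).$$
Thus $M_0=0$ and $M_n=(1-\alpha_n)M_{n-1}+\alpha_nb_n$. The coefficients of the $b_k$ sum to at most $1$.

Write $\alpha(B)=\sum_{k\in B}\alpha_k$. Divide $\{1,2,\dots\}$ into consecutive *blocks* $I_1,I_2,\dots$, ending each block as soon as its weight reaches $1$. Then $1\le\alpha(I_j)<2$. For $\varepsilon\in(0,1]$, let $m_j(\varepsilon,L)$ be the least number of intervals in $I_j$, each with at most $L$ elements, whose union has weight at least $\varepsilon$.

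**Definition 2.3.** We consider two conditions on the weights.

**(E)** For every $\varepsilon>0$ there is $\kappa_\varepsilon<\infty$ such that, for all finite $B\subset\mathbb Z$,
$$\#\Big\{s\in\mathbb Z:\sup_nM_n\big(\mathbf 1_B(s+\cdot)\big)>\varepsilon\Big\}\le\kappa_\varepsilon\,\#B.$$

**(I)** For every $\varepsilon\in(0,1]$ and $c>0$, and all sufficiently large $L$,
$$\sum_j\exp\big(-cL\,m_j(\varepsilon,L)\big)<\infty.$$

### 2.2 Lemmas

For $x\in E_1$ define the residual
$$r_\theta(x)=\inf_{y\in C}\Big\{\|x-y\|+\|y-T_\theta y\|+\frac{\operatorname{dist}(A_\theta y,Q_\theta)}{1+\|A_\theta\|}\Big\}.$$
The first lemma takes the place of an error bound.

**Lemma 2.4.** *Consider an admissible family, and let $K\subset E_1$ be bounded, closed, convex and disjoint from $\Gamma$. There are $\delta>0$ and sets $G_1,\dots,G_\nu\in\mathcal F$ of positive measure such that*
$$\max_{i\le\nu}r_{\vartheta_i}(x)\ge\delta\qquad\text{for all }x\in K,\ \vartheta_1\in G_1,\dots,\vartheta_\nu\in G_\nu .$$

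*Proof.* We may assume $K\neq\emptyset$. It is weakly compact. We first note that
$$x_n\rightharpoonup x\ \text{ and }\ r_\theta(x_n)\to0\quad\Longrightarrow\quad x\in\Gamma_\theta.\tag{2.9}$$
Indeed, there are $y_n\in C$ with $y_n\rightharpoonup x$, $\|y_n-T_\theta y_n\|\to0$ and $\operatorname{dist}(A_\theta y_n,Q_\theta)\to0$. Hence $x\in\widehat F(T_\theta)=F(T_\theta)$, and $A_\theta x\in Q_\theta$ by weak lower semicontinuity.

In case (a), the weakly closed sets $K\cap\Gamma_\theta$ with $\mu\{\theta\}>0$ have empty intersection. So do finitely many of them, with indices $\vartheta_1,\dots,\vartheta_\nu$. Weak sequential compactness and (2.9) give $\inf_K\max_ir_{\vartheta_i}>0$. Take $G_i=\{\vartheta_i\}$.

In case (b), the weak topology of $K$ is metrizable and has a countable base. For a basic open set $O$ and $k\ge1$, let
$$G(O,k)=\{\theta:\inf\nolimits_Or_\theta\ge1/k\}.$$
Fix $x\in K$. The set $\{\theta:x\notin\Gamma_\theta\}$ has positive measure. By (2.9), it is covered by the countably many sets $G(O,k)$ with $x\in O$. Thus one of them, $G(O_x,k_x)$, has positive measure. Finitely many $O_x$ cover $K$. Take the corresponding sets $G(O_x,k_x)$, and let $\delta$ be the least of their numbers $1/k_x$. ∎

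The next lemma is an instance of Calderón's transference principle [7].

**Lemma 2.5.** *If (E) holds, every stationary sequence $b$ of zeros and ones satisfies*
$$\mathbb P\big(\sup\nolimits_nM_n(b)>\varepsilon\big)\le\kappa_\varepsilon\,\mathbb Eb_1 .$$

*Proof.* Apply (E) to $B=\{1\le k\le N+n:b_k=1\}$, and count only the shifts $0\le s<N$. Taking expectations gives
$$N\,\mathbb P\big(\max\nolimits_{i\le n}M_i(b)>\varepsilon\big)\le\kappa_\varepsilon(N+n)\,\mathbb Eb_1.$$
Divide by $N$, let $N\to\infty$, and then let $n\to\infty$. ∎

**Lemma 2.6.** *Assume (2.8).*

(i) *If $\sum_{\alpha_n>0}e^{-c/\alpha_n}<\infty$ for every $c>0$, then (I) holds. This is so whenever $\alpha_n\log n\to0$.*

(ii) *For nonincreasing weights, (I) is equivalent to $\alpha_n\log n\to0$.*

(iii) *For nonincreasing weights, (E) is equivalent to $\sup_nn\alpha_n<\infty$.*

*Proof.* (i) This follows from $Lm_j(\varepsilon,L)\ge\varepsilon/\max_{k\in I_j}\alpha_k$.

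(ii) Assume (I). Since $Lm_j(1,L)\le\#I_j+L$, the sum $S_c=\sum_je^{-c\#I_j}$ is finite for every $c>0$. At least $n\alpha_n/2-1$ blocks lie in $[1,n]$, and each has at most $2/\alpha_n$ elements. Therefore
$$n\le\frac2{\alpha_n}\big(1+S_ce^{2c/\alpha_n}\big).$$
This gives $\limsup\alpha_n\log n\le2c$ for every $c>0$. The converse is (i).

(iii) Suppose $k\alpha_k\le a$ for all $k$. Fix $n$, let $w_k$ be the coefficient of $b_k$ in $M_n(b)$, and put $w_{n+1}=0$. Monotonicity gives $w_{k+1}-w_k\le\alpha_kw_{k+1}$. Hence
$$\sum_{k\le n}k(w_k-w_{k+1})_+=\sum_{k\le n}w_k+\sum_{k\le n}k(w_{k+1}-w_k)_+\le1+a.$$
Summation by parts yields $M_n(b)\le(1+a)\sup_k\frac1k\sum_{i\le k}b_i$. Now (E) follows from the Hardy–Littlewood inequality
$$\#\Big\{s:\sup_k\frac1k\sum_{i=1}^k\mathbf 1_B(s+i)>\lambda\Big\}\le\frac{\#B}{\lambda}.$$

Conversely, assume (E). Put $L=\lceil1/\alpha_n\rceil$ and $B=\{1,\dots,L\}$. For $0\le t\le n-L$ we have $M_{t+L}(\mathbf 1_B(\cdot-t))\ge1-e^{-1}>\frac12$. Thus $n-L\le\kappa_{1/2}L$, and so $n\alpha_n\le2(\kappa_{1/2}+1)$. ∎

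**Lemma 2.7.** *Let $V$ be a closed subspace of a Hilbert space, let $p=2$, and let $0\le t<1$. Suppose that $T$ preserves the $V^\perp$-component of every $x$ and satisfies $\|P_VTx\|\le t\|P_Vx\|$. Then $T$ is L-BSNE and $F(T)=\widehat F(T)=V^\perp$.*

*Proof.* We have $(1-t)\|P_Vx\|\le\|x-Tx\|\le2\|P_Vx\|$. For $w\in V^\perp$ we also have $\|x-w\|^2-\|Tx-w\|^2\ge(1-t^2)\|P_Vx\|^2$. These inequalities give all the assertions. ∎

## 3 Main results

### 3.1 Main theorem

Write $A_n,Q_n,T_n$ for the data with index $\theta_n$, and put
$$f_n(x)=\tfrac1p\|A_nx-P_{Q_n}A_nx\|^p,\qquad\nabla f_n(x)=A_n^*J^p_{E_2}(A_nx-P_{Q_n}A_nx).$$

**Theorem 3.1.** *Let $E_1$ be smooth and $p$-uniformly convex, and let $E_2$ be reflexive, strictly convex and smooth. Consider a consistent admissible family with a stationary ergodic sampling. Let $\{\alpha_n\}$ satisfy (2.8), and let $\{\rho_n\}\subset(0,\infty)$ satisfy*
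$$\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0.$$
*Given $u,u_1\in E_1$, define*
$$
\begin{cases}
x_n=\Pi_CJ^*\Big[Ju_n-\rho_n\dfrac{f_n^{p-1}(u_n)}{\|\nabla f_n(u_n)\|^p}\nabla f_n(u_n)\Big],\\[2mm]
u_{n+1}=\Pi_CJ^*\big(\alpha_nJu+(1-\alpha_n)JT_nx_n\big),
\end{cases}\tag{3.1}
$$
*where the fraction is $0$ if $\nabla f_n(u_n)=0$. Put $x^*=\Pi_\Gamma u$. Then:*

(i) *$\mathbb E\|u_n-x^*\|^p\to0$.*

(ii) *If (E) holds, then $\|u_n-x^*\|\to0$ almost surely.*

(iii) *If (I) holds and the sampling is exponentially $\varphi$-mixing, then $\|u_n-x^*\|\to0$ almost surely.*

*Proof.* The iterates are random variables. In case (a) each takes countably many values, and in case (b) all maps in (3.1) are jointly measurable. After removing a null set, we may assume that $x^*\in\Gamma_\theta$ for all $\theta$. All constants below are nonrandom.

**Step 1: estimates for one iteration.** This step follows [14, 18, 20]. Let $v_n$ be the point to which $\Pi_C$ is applied in the first line of (3.1). Put
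$$y_n=T_nx_n,\qquad z_n=J^*(\alpha_nJu+(1-\alpha_n)Jy_n),$$
$$s_n=\Delta_p(u_n,x^*),\qquad d_n=s_n-\Delta_p(y_n,x^*).$$

By (2.4), $\langle\nabla f_n(u_n),u_n-x^*\rangle\ge pf_n(u_n)$. In particular, $f_n(u_n)=0$ if $\nabla f_n(u_n)=0$. Let $\ell_n=f_n(u_n)/\|\nabla f_n(u_n)\|$, with $0/0=0$. Then $\|Ju_n-Jv_n\|=\rho_n\ell_n^{p-1}$, and (2.2) gives
$$\Delta_p(v_n,x^*)\le s_n-\Big(p\rho_n-\frac{C_q}q\rho_n^q\Big)\ell_n^p\le s_n-\sigma\ell_n^p$$
for a constant $\sigma>0$. By (2.3),
$$d_n\ge\sigma\ell_n^p+\Delta_p(v_n,x_n)+\big[\Delta_p(x_n,x^*)-\Delta_p(y_n,x^*)\big],\tag{3.2}$$
and all three terms are nonnegative.

From (2.3) and (2.5),
$$s_{n+1}\le\Delta_p(z_n,x^*)\le\alpha_n\Delta_p(u,x^*)+(1-\alpha_n)s_n.$$
Hence $0\le d_n\le s_n\le\Lambda:=\max\{s_1,\Delta_p(u,x^*)\}$. By (2.1), the points $u,u_n,v_n,x_n,y_n,z_n$ all have norm at most some constant $R$.

Put $h(x)=\langle Ju-Jx^*,x-x^*\rangle$, and choose $H>0$ with $h(x)\le H$ for $\|x\|\le R$. By (2.3), $h\le0$ on $\Gamma$. By (2.6),
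$$s_{n+1}\le(1-\alpha_n)(s_n-d_n)+\alpha_nh(z_n).\tag{3.3}$$

There is a constant $c_0$ such that
$$
\begin{gathered}
\|u_n-x_n\|+\frac{\operatorname{dist}(A_nx_n,Q_n)}{1+\|A_n\|}\le c_0d_n^{1/p},\\
\|y_n-z_n\|+\|z_n-u_{n+1}\|\le c_0\alpha_n^{1/p}.
\end{gathered}\tag{3.4}
$$
To see the first bound, note that $\{\rho_n\}$ is bounded and that (2.1) gives $\tau\|u_n-v_n\|^{p-1}\le\rho_n\ell_n^{p-1}$. Also $\|\nabla f_n(u_n)\|\le\|A_n\|\operatorname{dist}(A_nu_n,Q_n)^{p-1}$, so that
$$\operatorname{dist}(A_nx_n,Q_n)\le\|A_n\|\big(p\ell_n+\|u_n-x_n\|\big).$$
Now use (3.2) and (2.1). For the second bound, $y_n\in C$ and (2.5) give
$$\Delta_p(z_n,u_{n+1})\le\Delta_p(z_n,y_n)\le\alpha_n\Delta_p(u,y_n)\le2R^p\alpha_n,$$
and (2.1) applies again.

**Step 2: good windows.** Fix $\varepsilon\in(0,1]$. Apply Lemma 2.4 to
$$K=\{x:\|x\|\le R,\ h(x)\ge\varepsilon\}$$
to obtain $\delta$ and $G_1,\dots,G_\nu$. Next fix an integer $L\ge1$, and put $\eta=\delta/(6L)$.

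Since $T_\theta$ is L-BSNE, the quantity
$$\inf\big\{\Delta_p(x,x^*)-\Delta_p(T_\theta x,x^*):x\in C,\ \|x\|\le R,\ \|x-T_\theta x\|\ge\eta\big\}$$
is positive for every $\theta$, where $\inf\emptyset=\infty$. So it is at least some $\gamma>0$ on a set $U\in\mathcal F$ with $\mu(U)\ge1-e^{-L}$. We decrease $\gamma$ so that $c_0\gamma^{1/p}\le\eta$.

Put $b_k=0$ if $\theta_{k+1},\dots,\theta_{k+L}$ all lie in $U$ and every $G_i$ contains one of them. Put $b_k=1$ otherwise. The sequence $b$ is stationary, and
$$\beta_L:=\mathbb Eb_1\le Le^{-L}+\sum_{i\le\nu}\mathbb P(\theta_1,\dots,\theta_L\notin G_i).\tag{3.5}$$
The sets $G_i$ do not depend on $L$, so ergodicity gives $\beta_L\to0$ as $L\to\infty$.

Choose $N$ such that $\bar\alpha=\sup_{k\ge N}\alpha_k$ satisfies
$$\bar\alpha\le\frac12,\qquad c_0\bar\alpha^{1/p}\le\eta,\qquad\frac{HL\bar\alpha}\gamma\le\frac12,\qquad\frac{HL^2\Lambda\bar\alpha}\gamma\le\varepsilon.$$
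We claim that
$$h(z_k)\le\varepsilon+Hb_k+\frac H\gamma\sum_{j=k+1}^{k+L}d_j\qquad(k\ge N).\tag{3.6}$$

If this fails, then $z_k\in K$, $b_k=0$, and $d_j<\gamma$ for $k<j\le k+L$. For these $j$, (3.2) and $\theta_j\in U$ give $\|x_j-y_j\|<\eta$. Moreover, both left-hand sides in (3.4) are at most $\eta$, and the second is so for the index $k$ as well. Following the iterates from $z_k$ to $x_j$, we obtain $\|z_k-x_j\|\le3L\eta$. Taking $y=x_j$ in the definition of the residual gives
$$r_{\theta_j}(z_k)\le3L\eta+2\eta<\delta\qquad(k<j\le k+L).$$
Every $G_i$ contains one of these $\theta_j$, which contradicts Lemma 2.4. This proves (3.6).

**Step 3: comparison with a linear mean.** By (3.3) and (3.6), for $k\ge N$,
$$s_{k+1}\le(1-\alpha_k)s_k-\frac{d_k}2+\alpha_k(\varepsilon+Hb_k)+\frac{H\bar\alpha}\gamma\sum_{j=k+1}^{k+L}d_j.$$
Fix $n\geq N$, multiply by $\pi_k=\prod_{i=k+1}^n(1-\alpha_i)$, and sum over $N\le k\le n$. We have $\pi_k\le\pi_j$ for $k<j\le n$, and at most $L^2$ pairs $(k,j)$ have $j>n$. Hence
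$$\sum_{k=N}^n\pi_k\sum_{j=k+1}^{k+L}d_j\le L\sum_{j=N}^n\pi_jd_j+L^2\Lambda.$$
By the choice of $N$, the sum on the right is absorbed by the terms $-\pi_kd_k/2$. Thus
$$s_{n+1}\le\Lambda\prod_{i=N}^n(1-\alpha_i)+2\varepsilon+HM_n(b).\tag{3.7}$$
The product tends to $0$ by (2.8).

**Step 4: proof of (i) and (ii).** By (3.7), $\limsup\mathbb Es_n\le2\varepsilon+H\beta_L$. Let $L\to\infty$ and then $\varepsilon\to0$. With (2.1), this proves (i).

Under (E), inequality (3.7) and Lemma 2.5 give
$$\mathbb P\big(\limsup s_n>(2+H)\varepsilon\big)\le\kappa_\varepsilon\beta_L.$$
Letting $L\to\infty$ shows that this probability is zero for every $\varepsilon\in(0,1]$. This proves (ii).

**Step 5: proof of (iii).** Choose $g$ with $a_0e^{-a_1g}\le\frac12\min_i\mu(G_i)$. Conditioning successively at the times $g,2g,\dots$ gives
$$\mathbb P(\theta_1,\dots,\theta_L\notin G_i)\le(1-\mu(G_i)/2)^{\lfloor L/g\rfloor}.$$
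So $\beta_L$ decays exponentially in $L$, by (3.5).

Let $X_i=\{(i-1)L+1,\dots,iL\}$ and $\xi_i=\max_{k\in X_i}b_k$. Then $\xi_i$ depends only on the $\theta_n$ with $(i-1)L<n\le(i+1)L$. By (2.7), there is $c>0$, independent of $L$, such that for all large $L$
$$\mathbb P(\xi_i=1\mid\xi_{i'},\ i'\le i-3)\le L\beta_L+a_0e^{-a_1L}\le e^{-cL}.\tag{3.8}$$
Using (I), fix $L$ so large that (3.8) holds, $cL\ge4/\varepsilon$, and
$$\sum_j\exp\big(-cLm_j(\varepsilon,L)/12\big)<\infty.\tag{3.9}$$

We estimate $Y_j=\sum_{k\in I_j}\alpha_kb_k$ by first setting aside the largest weights, as in [16]. Put $m=m_j(\varepsilon,L)$. Since $\alpha_n\to0$, we have $m\ge2$ for large $j$. By the minimality of $m$, the $m-1$ largest of the numbers $\alpha(X_i\cap I_j)$ sum to less than $\varepsilon$. Let $\sum'$ denote summation over the other indices, and for them put
$$\omega_i=(m-1)\,\alpha(X_i\cap I_j)/\varepsilon\in[0,1].$$
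Then $\sum'\omega_i\le2(m-1)/\varepsilon$, and $Y_j>2\varepsilon$ implies $\sum'\omega_i\xi_i>m-1$.

By convexity, $e^{cL\omega_i}-1\le\omega_ie^{cL}$. So, under the conditioning in (3.8), the expectation of $e^{cL\omega_i\xi_i}$ is at most $1+\omega_i\le e^{\omega_i}$. Apply this successively within each residue class modulo $3$, and combine the three classes by Hölder's inequality. We get
$$\mathbb E\exp\Big(\frac{cL}3{\sum}'\omega_i\xi_i\Big)\le\exp\Big(\frac{2(m-1)}{3\varepsilon}\Big).$$
Markov's inequality now gives
$$\mathbb P(Y_j>2\varepsilon)\le\exp\Big(-\frac{m-1}3\Big(cL-\frac2\varepsilon\Big)\Big)\le e^{-cLm/12}.$$
By (3.9) and the Borel–Cantelli lemma, $\limsup Y_j\le2\varepsilon$ almost surely.

For $n\in I_j$ we have $M_n(b)\le Y_j+\sum_{i<j}e^{-(j-i-1)}Y_i$. Hence $\limsup M_n(b)\le6\varepsilon$. By (3.7), $\limsup s_n\le(2+6H)\varepsilon$ almost surely. Since $\varepsilon$ is arbitrary, (iii) follows. ∎

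**Remark 3.2.** When $\Theta$ is a single point, part (i) gives Theorem 3.1.1 of [18], with no separability assumption. It also covers finite families in cyclic order: start the cycle at a uniformly distributed index, so that each starting index has positive probability.

### 3.2 Necessity of the conditions

**Theorem 3.3.** *Let $\{\alpha_n\}$ satisfy (2.8), and take $p=2$ and $C=E_1=E_2=\ell_2$.*

(i) *If (E) fails, there are a countable consistent admissible family with linear mappings $T_\theta$, a stationary ergodic sampling, and points $u,u_1$ for which (3.1) diverges almost surely.*

(ii) *If (I) fails, there are a countable consistent admissible family, an independent sampling, and points $u,u_1$ for which (3.1) diverges almost surely.*

*Proof.* Let $e,e_0,e_1,\dots$ be an orthonormal basis. Take $u=e$, $A_\theta=\mathrm{Id}$ and $Q_\theta=\ell_2$. Then (3.1) reads
$$u_{n+1}=\alpha_ne+(1-\alpha_n)T_nu_n.$$
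In both constructions $0\in\Gamma\subset e^\perp$, so $x^*=0$. Theorem 3.1(i) and Fatou's lemma then give $\liminf\|u_n\|=0$ almost surely. It remains to arrange that $\limsup\|u_n\|>0$ almost surely.

**(i)** We superpose random translates, following an idea of Stein [21]. Suppose that (E) fails for $\varepsilon$, and put $N_0=1$. For $j\ge1$, choose inductively nonempty finite sets $B_j,D_j\subset\mathbb Z$ and an integer $N_j>N_{j-1}$ such that
$$\#D_j\ge2^jN_{j-1}\#B_j,\qquad\max_{n\le N_j}M_n\big(\mathbf 1_{B_j}(s+\cdot)\big)>\varepsilon\quad(s\in D_j).$$
Let $Z^j_t$, for $j\ge1$ and $t\in\mathbb Z$, be independent zero-one variables with $\mathbb EZ_t^j=1/\#D_j$. Put
$$b^j_k=\max_{a\in B_j}Z^j_{k-a},\qquad\lambda_k=\max\big(\{0\}\cup\{j:b_k^j=1\}\big).$$
Since $\mathbb Eb^j_k\le2^{-j}/N_{j-1}$, each $\lambda_k$ is almost surely finite. The sequence $\theta_k=(\lambda_{k-1},\lambda_k)$ is a factor of an independent identically distributed sequence. It is therefore stationary and ergodic.

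The two Borel–Cantelli lemmas show that, almost surely:

- for all large $j$, we have $b^j_k=0$ for $1\le k\le N_{j-1}$;
- for infinitely many $j$, we have $Z^j_{-s}=1$ for some $s\in D_j$.

For the second statement, note that these events are independent and have probability at least $1-e^{-1}$.

Take a large $j$ as in the second statement. Then $b^j_k\ge\mathbf 1_{B_j}(s+k)$ for all $k$. By the first statement, for $1\le k\le N_j$ we have $\lambda_k=j$ exactly when $b_k^j=1$. Consequently
$$M_n\big(\{\mathbf 1_{\lambda_k=j}\}_k\big)>\varepsilon\quad\text{for some }n\in(N_{j-1},N_j].\tag{3.10}$$

For $j\ge0$ put $t_j=2^{-1/(2N_j)}$. Let $W_j$ be the linear operator with $W_je=t_je_j$ and $W_je_j=t_je$ that fixes the other basis vectors. Define $T_{(i,j)}=W_jW_i$.

This operator leaves $V=\operatorname{span}\{e,e_i,e_j\}$ invariant and is the identity on $V^\perp$. If $x\in V$ and $\|W_jW_ix\|=\|x\|$, then $x\perp e,e_i$, hence $W_ix=x$ and $x\perp e_j$, so $x=0$. As $V$ is finite-dimensional, the restriction to $V$ has norm less than $1$. By Lemma 2.7, the family is admissible and $0\in\Gamma\subset e^\perp$.

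Take $u_1=0$, fix $j$, and put $\psi_n=\langle W_{\lambda_n}u_{n+1},e_j\rangle$. Then $\psi_0=0$. Since
$$W_{\lambda_n}u_{n+1}=\alpha_nt_{\lambda_n}e_{\lambda_n}+(1-\alpha_n)W_{\lambda_n}^2W_{\lambda_{n-1}}u_n,$$
we have
$$\psi_n=\begin{cases}(1-\alpha_n)t_j^2\psi_{n-1}+\alpha_nt_j,&\lambda_n=j,\\(1-\alpha_n)\psi_{n-1},&\lambda_n\ne j.\end{cases}$$
By induction, $\psi_n\ge t_j^{2n}M_n(\{\mathbf 1_{\lambda_k=j}\}_k)$. At the times given by (3.10), $\|u_{n+1}\|\ge\psi_n\ge\varepsilon/2$. This proves (i).

**(ii)** There are $\varepsilon,c$ for which the series in (I) diverges for arbitrarily large $L$. Sample $\Theta=\{0,1,2,\dots\}$ independently, with probabilities
$$\mu_0=e^{-c/2},\qquad\mu_i=2^{-i}(1-e^{-c/2})\quad(i\ge1).$$
For $i\ge1$, choose $L_i$ such that the series diverges and $\mu_i^2\ge e^{-cL_i/2}$. For each $j$, let $B_{ij}\subset I_j$ be a union of $m_j(\varepsilon,L_i)$ intervals of at most $L_i$ elements, with $\alpha(B_{ij})\ge\varepsilon$.

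Let $\mathcal E_{ij}$ be the event that, for every maximal interval $[a,a']$ of $B_{ij}$,
$$\theta_a=i,\qquad\theta_k=0\ \ (a<k\le a'),\qquad\theta_{a'+1}=i\ \text{ if }a'+1\in I_j.$$
These prescriptions concern distinct times in $I_j$. With $m=m_j(\varepsilon,L_i)$,
$$\mathbb P(\mathcal E_{ij})\ge\mu_i^{2m}\mu_0^{mL_i}\ge e^{-cL_im}.$$
For fixed $i$, the events $\mathcal E_{ij}$ are independent and their probabilities have infinite sum. So there is a finite set $\mathcal J_i$ of indices $j\ge i$, with $\alpha_k\le\frac12$ on the corresponding blocks, such that
$$\mathbb P\Big(\bigcup_{j\in\mathcal J_i}\mathcal E_{ij}\Big)\ge1-2^{-i}.\tag{3.11}$$
Choose $t_i\in(0,1)$ with $t_i^{\#I_j}\ge\frac12$ for all $j\in\mathcal J_i$.

The $e_0$-coordinate will record the time. The numbers $\chi_n=\prod_{k<n}\frac{1-\alpha_k}2$ are strictly decreasing. Let $\mathcal S_i$ consist of the $\chi_a$ for which $a$ is the left endpoint of a maximal interval of some $B_{ij}$ with $j\in\mathcal J_i$. For $\theta=i\in\Theta$, define the mapping $T^{(i)}$ as follows.

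- Every $T^{(i)}$ halves the $e_0$-coordinate.
- For $i\ge1$, let $v$ be the component of $x$ in $\operatorname{span}\{e,e_i\}$. The mapping $T^{(i)}$ replaces $v$ by $t_i\|v\|e$ if $\langle x,e_0\rangle\in\mathcal S_i$, and by $t_i\|v\|e_i$ otherwise.
- All other coordinates are unchanged.

By Lemma 2.7, this family is admissible and $\Gamma=\{0\}$. Take $u_1=e_0$. Then all coordinates of $u_n$ are nonnegative, and $\langle u_n,e_0\rangle=\chi_n$.

Suppose that $\mathcal E_{ij}$ occurs with $j\in\mathcal J_i$, and write $B=B_{ij}$. For $n\in I_j$, put $\psi_n=\langle u_{n+1},e\rangle$ if $n\in B$, and $\psi_n=\langle u_{n+1},e_i\rangle$ otherwise. Put $\psi_{\min I_j-1}=0$. We claim that
$$\psi_n\ge(1-\alpha_n)t_i\psi_{n-1}+\alpha_n\mathbf 1_B(n)\qquad(n\in I_j).\tag{3.12}$$

*Case 1: $\theta_n=i$.* The component $v$ of $u_n$ has norm at least $\psi_{n-1}$. If $n\in B$, then $n$ is a left endpoint and $v$ is sent to $t_i\|v\|e$. If $n\notin B$, it is sent to $t_i\|v\|e_i$.

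*Case 2: $\theta_n\ne i$ and $n\in B$.* Then $\theta_n=0$ and $n-1\in B$, and the mapping preserves the $e$-coordinate.

*Case 3: $\theta_n\ne i$ and $n\notin B$.* Then $n-1\notin B$, and the mapping preserves the $e_i$-coordinate.

In each case (3.12) follows. Since $\prod_{k\in I_j}(1-\alpha_k)\ge e^{-2\alpha(I_j)}\ge e^{-4}$, at $n=\max I_j$ we obtain
$$\|u_{n+1}\|\ge\psi_n\ge\tfrac12e^{-4}\varepsilon.$$
By (3.11), almost surely this happens for every large $i$ and some $j\ge i$. This proves (ii). ∎

Theorems 3.1 and 3.3 and Lemma 2.6 together give the following.

**Corollary 3.4.** *Fix weights satisfying (2.8), and consider all problems covered by Theorem 3.1.*

(i) *Method (3.1) converges strongly almost surely for every problem and every stationary ergodic sampling if and only if (E) holds. For nonincreasing weights this means $\sup_nn\alpha_n<\infty$.*

(ii) *It does so for every problem and every independent sampling if and only if (I) holds. For nonincreasing weights this means $\alpha_n\log n\to0$.*

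The necessity concerns the whole class of problems. A particular problem may need less, as Remark 3.2 shows.

## 4 Examples

**Example 4.1 (choice of weights).** Table 1 shows which kinds of convergence hold for all problems. In the last two rows $k\geq1$, and $\alpha_n=0$ at all other times.

*Table 1: Guaranteed convergence of (3.1).*

| Weights | In mean | A.s., independent sampling | A.s., ergodic sampling |
|---|---|---|---|
| $\alpha_n=1/(n+1)$ | yes | yes | yes |
| $\alpha_n=(n+1)^{-a}$, $0<a<1$ | yes | yes | no |
| $\alpha_n=1/\log(n+2)$ | yes | no | no |
| $\alpha_{k^2}=1/(k+1)$ | yes | yes | yes |
| $\alpha_{2^k}=1/(k+1)$ | yes | yes | no |

Lemma 2.6 settles the first three rows and gives (I) in the last two. If the weight $1/(k+1)$ is used at time $n_k$, then
$$M_n(b)=\frac1{k+1}\sum_{i\le k}b_{n_i}\qquad(n_k\le n<n_{k+1}).$$
Bourgain [4] proved that $g\mapsto\sup_k\frac1k\sum_{i\le k}|g(\cdot+i^2)|$ is bounded on $\ell_2(\mathbb Z)$. By Chebyshev's inequality, (E) holds for $n_k=k^2$.

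For $n_k=2^k$, an irrational rotation has sets of arbitrarily small measure whose averages along $\{n_k\}$ have upper limit $1$ almost everywhere [1]. By Lemma 2.5, (E) fails.

**Remark 4.2.** The hypothesis of Lemma 2.6(i) is a familiar sufficient condition in stochastic approximation [3]. It is strictly stronger than (I). Take $\alpha_{2^k}=1/\log(k+2)$ for $k\ge1$, and $\alpha_n=0$ otherwise. Then $\sum_{\alpha_n>0}e^{-1/\alpha_n}=\infty$. On the other hand, for large $j$ an interval of $L$ elements in $I_j$ contains at most one time $2^k$, and there $k\ge j$. Hence $m_j(\varepsilon,L)\ge\varepsilon\log j$, and (I) holds.

**Example 4.3 (unbounded operators).** Let $E_1$ be separable, and let $Y$ be a separable reflexive space. Let $A:\operatorname{dom}A\subset E_1\to Y$ be closed and densely defined, and let $Q\subset Y$ be nonempty, bounded, closed and convex. Let $T:C\to C$ be L-BSNE with $F(T)=\widehat F(T)$.

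Choose a sequence $\{\phi_\theta\}_{\theta\in\mathbb N}$ dense in $\operatorname{dom}A^*$ for the graph norm, and give every index positive probability. Take $E_2=\mathbb R$ and
$$A_\theta x=\langle A^*\phi_\theta,x\rangle,\qquad Q_\theta=\phi_\theta(Q),\qquad T_\theta=T.$$
Then
$$\Gamma=\{x\in F(T)\cap\operatorname{dom}A:Ax\in Q\}.$$

The inclusion $\supset$ is clear. If $x\in\Gamma$, density gives $\langle A^*\phi,x\rangle\le\sup_Q\phi$ for all $\phi\in\operatorname{dom}A^*$. Suppose that the weakly compact convex set $\{x\}\times Q$ misses the graph of $A$. Strict separation then gives a functional $(-A^*\phi,\phi)$ with $\sup_Q\phi<\langle A^*\phi,x\rangle$, a contradiction.

Thus, if this set is nonempty, (3.1) with $\alpha_n=1/(n+1)$ converges strongly almost surely to $\Pi_\Gamma u$, although $A$ may be unbounded.

**Example 4.4 (tomography with a fixed angular increment).** Let $E_1=L_p(D)$, where $D$ is the unit disc. Let $A_\theta:L_p(D)\to L_2(-1,1)$ be the Radon projection at angle $\theta$. For an image $\bar x\in C$, take $Q_\theta=\{A_\theta\bar x\}$ and $T_\theta=\mathrm{Id}$, with $\mu$ uniform on the circle. The Fourier slice theorem gives $\Gamma=\{\bar x\}$.

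If $\gamma/\pi$ is irrational and $\theta_0$ is uniform, then $\theta_n=\theta_0+n\gamma \pmod{2\pi}$ is stationary and ergodic, but not mixing. By Theorem 3.1(ii), method (3.1) with $\alpha_n=1/(n+1)$ converges to $\bar x$ in $L_p(D)$ for almost every starting angle. It uses one projection per step and never repeats an angle.
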